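# The Limits of Interval Search: Tight State Bounds for Structural Abstractions of Grid Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Key-Interval A* (KIA*) finds shortest paths on a 4-connected grid with $k$ key points by searching a graph of size $O(k)$, but its known bound on expanded states is $O(k^2)$. This paper determines how far a better choice of intervals can lower that bound. We consider *interval searches*, which cut free space into hole-free regions along monotone paths and compute exact arrival costs at every cut cell that the heuristic cannot exclude. Under the Manhattan heuristic, we prove that KIA* can expand $\Omega(k^2)$ states, that the best fixed abstraction can require $\Omega(k^{3/2})$, and that mixing horizontal and vertical intervals always achieves $O(k^{3/2})$. More generally, suppose that $P$ abstractions are stored and the best one is used for each query. For $1\le P\le ck/\log k$, where $c>0$ is a constant, the optimal worst-case number of expansions is $\Theta\big(k^{3/2}/\sqrt{\log(2P)}\big)$. The upper bounds concern expansions, not running time.

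## 1 Introduction

Optimal grid search can be accelerated by letting one state describe a whole run of cells. Hetzel (1998) used this idea in chip routing. KIA* (Sui 2026) keeps states only on vertical runs that contain *key points*, the places where paths can branch around an obstacle. Its graph has linear size, but one interval may need many states, because different routes can be best at different cells. Sui proves an $O(k^2)$ bound on expansions and observes that horizontal runs could be used instead. One might hope to approach linear search effort by placing the intervals more carefully, or by storing several abstractions and choosing among them at query time.

Existing results do not settle this question. Anya (Harabor et al. 2016) and Polyanya (Cui, Harabor, and Grastien 2017) propagate intervals for Euclidean paths. For a related method on surface meshes, Surazhsky et al. (2005) observed roughly $n^{3/2}$ intervals in experiments. The closest worst-case results concern spanning trees with low crossing number (Chazelle and Welzl 1989) and rectangular decompositions with low stabbing number (de Berg and van Kreveld 1994). They exhibit the square-root behavior that underlies our exponent, but they bound the crossings of a line with one decomposition, not the states of a search. Finally, rectilinear shortest paths can be computed in time nearly linear in the number of obstacle vertices (Clarkson, Kapoor, and Vaidya 1987; Mitchell 1992). Those algorithms are not interval searches. Our lower bounds therefore limit a design principle, not the shortest-path problem itself.

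The main contributions are: (1) an example showing that the quadratic bound for KIA* is tight; (2) a map on which every fixed abstraction forces an interval search to expand $\Omega(k^{3/2})$ states, even if its heuristic underestimates by only one; and (3) matching bounds of $\Theta\big(k^{3/2}/\sqrt{\log(2P)}\big)$ expansions for Manhattan-guided interval search with $P\le ck/\log k$ stored abstractions. Thus better intervals save a factor of $\sqrt{k}$ in the worst case, while storing almost $k$ abstractions saves only a further factor of order $\sqrt{\log k}$.

## 2 Preliminaries and Notation

A *map* is a finite, 4-connected set of *free* cells in $\mathbb Z^2$. All other cells are *blocked*. Moves have unit cost, and $y$ increases downward. We write $d(a,b)$ for shortest-path distance and $d_M(a,b)$ for Manhattan distance. A path from $a$ to $b$ is *monotone* if its length is $d_M(a,b)$. A *run* is a contiguous set of cells in one row or column, and a *box* is an axis-parallel rectangle of cells.

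**Definition 1 (Key Point).** A horizontal *obstacle side* consists of a finite maximal horizontal run $Z$ of blocked cells and an adjacent row in which the cells alongside $Z$, and one more at each end, are free. Its *key point* is the rightmost cell alongside $Z$ in that row. Vertical sides are defined by exchanging the coordinates.

We count key points once per side and denote their number by $k\ge1$. This number is at most the number of convex obstacle corners.

**Definition 2 (Abstraction).** An *abstraction* is a family of pairwise disjoint monotone paths, called *interfaces*, that meets every cycle of free cells enclosing a blocked cell. The components of the remaining free cells are its *regions*. It is *convex* if every interface is a run and any two cells of a region are joined by a monotone path within that region.

Convexity implies the cycle condition. Indeed, a cycle around a blocked cell meets that cell's row on both sides, and no monotone path joins two such cells. Our lower bounds allow all abstractions, whereas our upper bounds use only convex ones.

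**Definition 3 (Interval Search).** For a query $(s,t)$, a *state* is a triple $(I,p,g)$, where $I$ is an interface, $p$ is a free cell, and $g\ge d(s,p)$. It *serves* $v\in I$ if a monotone path joins $p$ to $v$ and

$$g+d_M(p,v)=d(s,v).$$

An *interval search* with heuristic $h$ is any algorithm that expands a state serving $v$ for every interface cell $v$ with

$$d(s,v)+h(v)<d(s,t). \tag{1}$$

Unless stated otherwise, $h(v)=d_M(v,t)$.

This is the interval form of the fact that A* with a consistent heuristic expands every node whose $f$-value is below the optimal cost. It places no restriction on preprocessing, successor generation, or tie-breaking. A *portfolio* is a set of abstractions of the same map.

We recall KIA* from the revised version of Sui (2026), whose numbering we use. Its interfaces are the *key intervals*, the maximal vertical free runs containing a key point. They form a convex abstraction by Sui's Lemma 1. A state $(K,p,g)$ has $p\in K$ and priority $f=g+d_M(p,t)$. Its successor at a neighboring key interval $K'$ is $(K',p',g+d_M(p,p'))$, where $p'$ is the cell of $K'$ nearest to $p$. A state $(K,p,g)$ *dominates* $(K,p',g')$ if $g+d_M(p,p')\le g'$. Only dominated states are pruned.

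**Lemma 1.** *KIA\* is an interval search.*

*Proof.* We adapt Sui's optimality argument. Let a key-interval cell $v$ satisfy (1). Then $d_M(s,t)<d(s,t)$, so KIA* does not return a direct path. Let $K_1,\ldots,K_r$ be the key intervals on a shortest $s$–$v$ path, and let $o_i$ be its first cell in $K_i$. By Sui's Proposition 1, consecutive $K_i$ are neighbors, and $K_1$ receives an initial state. That state serves $o_1$.

A state that dominates one serving $o_i$ also serves $o_i$. Every such state has

$$f\le d(s,o_i)+d_M(o_i,t)\le d(s,v)+d_M(v,t)<d(s,t).$$

The search ends only on extracting a state with $f=d(s,t)$, so a state serving $o_i$ is expanded earlier. By Sui's Lemma 2, its successor at $K_{i+1}$ serves $o_{i+1}$. By induction, an expanded state serves $o_r$. The path continues vertically from $o_r$ to $v$, so this state serves $v$. ∎

## 3 Map Construction

We first build a gadget in which every abstraction is expensive for either horizontal or vertical travel. We then connect many copies so that the source selects the direction of travel in each.

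### 3.1 Field Gadget

Let $w=2^m\ge4$ with $m$ even, and let $q=\sqrt w$. The *field* is the box $[0,2w-2]^2$. It is free except for single-cell *pillars* at

$$(2qa-1,\,2qb-1)\quad(1\le a,b<q),\qquad (4i+1,\,4i+1)\quad(0\le i<w/2).$$

Its $w$ even rows and $w$ even columns are called *lanes*. They contain no pillars.

We attach a binary tree of corridors on the west side. For $0\le j\le m$ and $0\le i<2^{m-j}$, make the cell

$$(-2j-1,\;2^{j+1}i+2^j-1)$$

free. If $j\ge1$, also make free the $2^j+1$ cells of column $-2j$ centered on that cell's row. The leaves $(-1,2i)$ adjoin the horizontal lanes. The root $(-2m-1,w-1)$ is the *west port*. Every root-to-leaf path has $2m$ horizontal and $w-1$ vertical steps.

Rotating the tree about the center of the field gives three more trees and ports. The resulting *gadget* has $\Theta(w)$ key points. Each port is at Manhattan distance $R=w+2m\le2w$ from the center.

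```
########N########
######.....######
######.###.######
#####...#...#####
#####.#.#.#.#####
###...........###
#...#.#.....#...#
#.#...........#.#
W.###...#...###.E
#.#...........#.#
#...#.....#.#...#
###...........###
#####.#.#.#.#####
#####...#...#####
######.###.######
######.....######
########S########
```

*Figure 1: The gadget for $w=4$. Blocked cells are marked #, and letters mark the ports.*

For a cell $v$ on a horizontal lane, let $\lambda(v)$ be the path that descends from the west port to the leaf of that lane and continues straight to $v$. All leaves have the same depth, and every other leaf is at a greater Manhattan distance from $v$. Hence $\lambda(v)$ is the unique shortest path from the west port to $v$ within the gadget. Its length is less than $4w$.

A source $s$ *activates* the horizontal lanes if, for every such $v$, every shortest $s$–$v$ path meets the gadget exactly in $\lambda(v)$. Activation of the vertical lanes is defined in the same way using the north port.

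**Lemma 2 (Lane Separation).** *If $s$ activates the lanes of one orientation, a state serves cells on at most two of those lanes.*

*Proof.* Consider horizontal lanes, and let $(I,p,g)$ serve a lane cell $v$. A shortest path to $p$ followed by a monotone path to $v$ is a shortest $s$–$v$ path. It therefore meets the gadget in $\lambda(v)$.

If $p$ is in the field, then $p$ and $v$ lie on the same lane. Otherwise, the monotone part descends the west tree, starting at $p$ or entering at the port. It must turn up at every branching or down at every branching. It can thus reach at most two leaves. ∎

For an interface $I$, let $\alpha_I$ and $\beta_I$ be the numbers of horizontal and vertical lanes of the gadget that it meets.

**Lemma 3 (Unavoidable Crossings).** *Every abstraction of a map containing the gadget satisfies*

$$\sum_I(\alpha_I+\beta_I)\ge w^{3/2}/12.$$

*Proof.* Group the lanes of each orientation into $q$ bands of $q$ consecutive lanes. Pairing consecutive bands in both orientations gives $w/4$ disjoint square tiles. Each tile has two horizontal bands, two vertical bands, and a pillar at its center.

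Suppose that fewer than $q$ lane cells of a tile lie on interfaces. Each of its four bands then has a lane that avoids all interfaces within the tile. These four lanes contain a cycle around the central pillar, contradicting Definition 2. Thus at least $w^{3/2}/4$ lane cells lie on interfaces.

The part of an interface $I$ inside the field is a monotone path. It occupies at most $2\alpha_I+1$ rows and $2\beta_I+1$ columns, so it has at most $2(\alpha_I+\beta_I)+1$ cells. If it contains a lane cell, this quantity is at most $3(\alpha_I+\beta_I)$. Summing proves the lemma. ∎

### 3.2 Selector

Let $b_1,\ldots,b_Q\in\{-1,1\}^n$, and set $b_{a,0}=0$ and $L=20wnQ$. We encode these vectors in a lattice of corridors. Encoding a matrix in the distances of a weighted grid is an idea of Gavoille et al. (2004), also used by Abboud and Dahlgaard (2016). Here two mirrored grids compete, so that their common terms cancel.

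**Corridors.** For $1\le a\le Q$, make the run $x=aL$, $|y|\le nL$ free, and set $s_a=(aL,0)$. For $1\le i\le n$, center gadget $i$ at $(X_i,0)$, where $X_i=(Q+i)L$. Add two corridors of width one:

- The first follows row $-iL$ from column $L$ to column $X_i$, then descends to the north port.
- The second follows row $iL$ from column $L$ to column $X_i-R-1$, ascends to row $0$, and steps into the west port.

For $\sigma\in\{-1,1\}$, let $J_i^\sigma=(QL,\sigma iL)$. The corridor from either $J_i^\sigma$ to its port has length $2iL-R$.

**Detours.** In column $aL$, between rows $\sigma(i-1)L$ and $\sigma iL$, insert a detour of depth

$$e=w\big(4a+\sigma(b_{a,i}-b_{a,i-1})\big). \tag{2}$$

To do so, block the middle cell $(x,y)$ of this stretch, and make $(x+e,y)$ and all $(x+j,y\pm1)$ with $1\le j\le e$ free. This adds $2e$ to its length. Since $2w\le e\le 6Qw$, the detour touches no other corridor.

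**Target.** Let $\Lambda=5(Q+n)L$. Add a dead-end corridor from $s_1$ through $(-\Lambda,0)$ and $(-\Lambda,2)$ to $t=(0,2)$.

The map has $O(n(Q+w))$ corners, and hence $O(n(Q+w))$ key points. A path between two fields must visit column $QL$, which lies to the left of both. Consequently, no interface meets two fields.

**Lemma 4 (Selection).** *The source $s_a$ activates the horizontal lanes of gadget $i$ if $b_{a,i}=-1$, and its vertical lanes otherwise. Every cell of these lanes satisfies (1) for the query $(s_a,t)$.*

*Proof.* Let $M=(Q-a+i)L$, the Manhattan distance from $s_a$ to either $J_i^\sigma$. We claim that

$$d(s_a,J_i^\sigma)=M+2w(4ai+\sigma b_{a,i}). \tag{3}$$

Following column $aL$ and then row $\sigma iL$ gives this length, because the terms in (2) telescope. This length is at most $M+L/2$.

Consider any simple path from $s_a$ to $J_i^\sigma$, and straighten its detours. The result consists of whole lattice edges of length $L$ and excursions through gadgets. If it is not monotone, it travels at least $L-R-1>L/2$ in a wrong direction, so its length exceeds $M+L$. If it is monotone, the original path uses one detour at each level $1,\ldots,i$, always in a column $a'L$ with $a'\ge a$. For a fixed level and sign, (2) is nondecreasing in $a$. This proves (3).

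Hence

$$d(s_a,J_i^{+1})-d(s_a,J_i^{-1})=4w\,b_{a,i}.$$

Suppose that $b_{a,i}=-1$; the other case is symmetric. Entering gadget $i$ by the north corridor costs at least $4w$ more than the best entry by the west corridor. Since $\lambda(v)$ is shorter than $4w$, every shortest path to a horizontal lane cell $v$ enters by the west corridor. The gadget has only two connections, so a simple path cannot then leave and return. The path therefore meets the gadget exactly in $\lambda(v)$.

Finally, $d(s_a,v)\le4(Q+n)L$ and $d_M(v,t)\le2(Q+n)L$, whereas $d(s_a,t)\ge2\Lambda=10(Q+n)L$. Thus (1) holds. ∎

## 4 Preprocessing

We now construct abstractions for an arbitrary map.

### 4.1 Interface Extraction

A *cut* of a box is one of its full rows or columns. Removing it leaves at most two smaller boxes. A *cut sequence* applies this operation repeatedly, starting from the bounding box of the map. It is *complete* if every key point lies on a cut.

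From each cut, we keep as interfaces the maximal free runs that contain either a key point or a cell immediately beyond an end of another cut. An interface inherits the orientation of its cut.

**Lemma 5 (Convexity).** *A complete sequence of $N$ cuts yields a convex abstraction with at most $k+2N$ interfaces.*

*Proof.* The count is immediate. A cell immediately beyond an end of a cut is outside the bounding box or lies on an earlier cut. Therefore:

$(\ast)$ The cell immediately beyond either end of an interface is blocked or belongs to an interface of an earlier cut.

Suppose that a shortest path within some region is not monotone. Up to symmetry, it steps from row $y+1$ to row $y$, follows row $y$, and steps back to row $y+1$. Since it cannot be shortened, row $y+1$ contains a cell between these steps that is blocked or lies on an interface. Let $Z$ be a maximal run of such cells between the two steps.

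A vertical interface meeting $Z$ would end next to a cell of the path, contrary to $(\ast)$. If $Z$ consisted only of horizontal interfaces, the earliest one would violate $(\ast)$. Hence $Z$ contains a maximal run of blocked cells. Together with row $y$, this run is an obstacle side whose key point lies on the path. This is impossible, because every key point lies on an interface. ∎

### 4.2 Plans

Fix an integer $n$ with $1\le n\le k$, and let $z=\lceil k/n\rceil$. We recursively process a box $B$ with a *budget* $r\ge1$, maintaining that $B$ contains at most $rz$ key points. Initially, $B$ is the bounding box and $r=n$.

**Slab Selection.** Choose an orientation and an index $j\in\{1,\ldots,r\}$. We describe the vertical case; the horizontal case is symmetric. Let $x_0$ and $x_r$ be the first and last columns of $B$. For $0<i<r$, let $x_i$ be the column of the $(iz)$-th key point of $B$ from the left, or $x_r$ if there is no such point.

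The part of $B$ in columns $x_{j-1},\ldots,x_j$ is a *slab*. Cut along its first and last columns. Process the boxes to its left and right, if nonempty, with budgets $j-1$ and $r-j$. They contain at most $(j-1)z$ and $(r-j)z$ key points, respectively, and a box with budget zero is empty.

**Slab Refinement.** At most $z$ key points lie strictly between the two cuts. We cover them by the standard strip construction. Sort them by column and cut along the column of every $\lceil\sqrt z\rceil$-th one. Then cut each resulting box along the rows of its at most $\sqrt z$ key points.

Within a slab, any row or column meets at most $\sqrt z+2$ cuts perpendicular to it. Every refinement cut covers a new key point, so the whole sequence is complete and has at most $k+2n$ cuts. By Lemma 5, it yields a convex abstraction with $O(k)$ interfaces.

A *plan* specifies all choices of orientation and index. It is a binary tree with $n$ nodes, each labeled by an orientation, whose subtree sizes are the budgets. There are at most $2^n4^n=8^n$ plans.

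## 5 Mixed-Interval A*

Mixed-Interval A* applies the dominance rule of KIA* to any convex abstraction. In this section we fix $s$ and write $d(v)=d(s,v)$. The grid is bipartite, so the distances of adjacent free cells differ by exactly one.

### 5.1 Algorithm Description

**Initialization.** Make $s$ and $t$ one-cell interfaces, splitting any interface that contains them. Insert $(\{s\},s,0)$ into the open list.

**Search.** Extract states $(I,p,g)$ in lexicographic order of the priority $(g+d_M(p,t),\,g)$. If $p=t$, return $g$. Discard the state if an expanded state on $I$ dominates it, and expand it otherwise.

**Expansion.** For each interface $J\ne I$ and each $v\in J$, let $\varphi_J(v)$ be the length of a shortest $p$–$v$ path that meets no interface other than $I$ and $J$. Generate $(J,u,g+\varphi_J(u))$ for each finite local minimum $u$ of $\varphi_J$ along $J$. Recording the corresponding paths allows the solution to be reconstructed.

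**Lemma 6 (Expanded States).** *Mixed-Interval A\* is an interval search and returns $d(t)$. It expands at most one state for each local minimum of $d$ along an interface, and no other states.*

*Proof.* Give each cell $v$ the priority $(d(v)+d_M(v,t),\,d(v))$. These priorities increase along shortest paths from $s$. We claim that whenever a state $c$ is extracted, every interface cell of smaller priority is already served by an expanded state.

We use induction on $d(v)$. The initial state handles $v=s$. Otherwise, let $v\in J$, and let $o$ be the last cell of a shortest $s$–$v$ path that lies on an interface $I\ne J$. By induction, an expanded state $(I,p,g)$ serves $o$. Thus $g+\varphi_J(v)=d(v)$.

Descend $\varphi_J$ along $J$ from $v$ to a local minimum $u$. Then $\varphi_J(u)+d_M(u,v)=\varphi_J(v)$, so the successor at $u$ serves $v$. Its priority is at most that of $v$, so it was extracted before $c$. Either it was expanded, or an expanded state dominates it and also serves $v$. This proves the claim.

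Now consider an extracted state $(I,p,g)$. If $g>d(p)$, the claim applied to $p$ shows that it is dominated. If $p$ has a neighbor on $I$ that is nearer to $s$, the claim applied to that neighbor gives the same conclusion. A duplicate of an expanded state is also dominated. This proves the bound on expansions, and hence termination.

The same induction, with an infinite priority in place of that of $c$, shows that the open list cannot empty before $t$ is extracted. By the claim, the first state extracted at $t$ has $g=d(t)$, and all interface cells satisfying (1) have been served by then. ∎

### 5.2 Counting Local Minima

**Definition 4 (Valley).** A free cell $v\ne s$ is a *horizontal valley cell* if both its vertical neighbors are free and farther from $s$ than $v$. A *horizontal valley* is a maximal horizontal run of such cells. Vertical valleys are defined symmetrically.

A local minimum of $d$ in the interior of an interface lies on a valley perpendicular to that interface.

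**Lemma 7 (Valley Count).** *The valleys are pairwise disjoint, and there are at most $2k+8$ of them.*

*Proof.* Every free cell other than $s$ has a neighbor nearer to $s$, so it cannot belong to valleys of both orientations.

In each horizontal valley, choose a cell $v$ nearest to $s$ and a neighbor $u$ with $d(u)=d(v)-1$. Then $u$ is in the same row and is not a horizontal valley cell. We count the valleys for which $u$ is to the left of $v$.

At most one has $u=s$. In every other case, $u$ has a blocked vertical neighbor. Indeed, any free vertical neighbor of $u$ adjoins a cell at distance $d(v)+1$ and is therefore farther from $s$ than $u$.

Consider these remaining cells $v$ within one maximal horizontal free run $\rho$. If $v$ precedes $v'$, a row adjacent to $\rho$ is blocked just before the column of $v'$, but is free in the columns of both $v$ and $v'$. Hence an obstacle side along $\rho$ lies strictly between them.

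If $s\notin\rho$, there is also a side to the left of the first such $v$. A shortest path through $u$ to $v$ last enters $\rho$ from an adjacent row, to the left of $v$. That row must contain a blocked cell between the entry and the column of $v$. Otherwise, a vertical neighbor of $v$ would be nearer to $s$ than $v$.

The valleys being counted thus number at most two more than the horizontal obstacle sides. Summing the analogous bounds over the four directions gives $2k+8$. ∎

We use the following theorem on binary space partitions (Paterson and Yao 1992; see also d'Amore and Franciosa 1992). Given $m$ pairwise disjoint axis-parallel segments, the plane can be split recursively into open *zones*, each step dividing one zone by an axis-parallel line, so that no final zone meets a segment and the segments are broken into $O(m)$ *fragments* in total.

The partition depends on the source and may be large. The next lemma shows that one of our plans imitates it well enough.

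**Lemma 8 (Plan Selection).** *For every source $s$ and every $1\le n\le k$, some plan produces only $O(k)$ pairs consisting of a valley and a slab that it meets.*

*Proof.* View cells as lattice points and valleys as segments, extended by $1/4$ at each end. By Lemma 7, these segments are disjoint and admit a binary space partition with $O(k)$ fragments. We take fragments to be closed. The *hull* of a box is the convex hull of its cells.

We construct the plan while keeping the hull of the current box $B$ inside a zone. If that zone's splitting line misses the hull, move to the child zone containing the hull, and repeat. If a final zone is reached, no valley meets $B$, and the plan may be completed arbitrarily within $B$.

Otherwise, a splitting line $\ell$ meets the hull. The hulls of the candidate slabs parallel to $\ell$ cover the hull of $B$. Select one whose hull meets $\ell$. The two remaining boxes lie strictly on opposite sides of $\ell$, so the recursion continues in the two child zones.

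We show that a fragment $F$ contains cells of at most three slabs. By symmetry, let $F$ be horizontal, and suppose that it contains a cell of $B$.

- If the selected slab is vertical, $F$ lies on one closed side of $\ell$, since otherwise $\ell$ would have broken it. Thus $F$ meets at most one remaining box. If $F$ also meets the slab, its endpoint nearest to $\ell$ lies in the hull of the slab.
- If the selected slab is horizontal, the cells of $F$ in $B$ lie entirely in the slab or entirely in one remaining box.

The processed boxes that meet $F$ therefore form a single branch of the recursion. Meeting a horizontal slab ends that branch, so this happens at most once. Slab hulls are disjoint and $F$ has two endpoints, so $F$ meets at most two vertical slabs. Summing over all fragments proves the lemma. ∎

## 6 Theoretical Properties

This section establishes the three lower bounds and the matching upper bound.

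**Theorem 1 (KIA\*).** *For arbitrarily large $k$, there is a map with $k$ key points and a query on which KIA\* expands $\Omega(k^2)$ states.*

*Proof.* Use one gadget as the map, with $s$ and $t$ at its west and east ports. Then $s$ activates the horizontal lanes. All leaves of a tree have the same depth, so every horizontal lane lies on a shortest $s$–$t$ path.

From a lane cell $v$ in row $y$, the rest of that path has $w-1$ vertical steps. Except on the two outer lanes, this exceeds $|y-(w-1)|$. Hence $d_M(v,t)<d(v,t)$, and $v$ satisfies (1).

For $0\le i<w/2$, the vertical lane in column $4i$ adjoins a pillar and so belongs to a key interval. Each of these intervals meets all horizontal lanes. By Lemmas 1 and 2, KIA* expands at least $w(w-2)/4=\Omega(k^2)$ states. ∎

This matches the $O(k^2)$ bound that follows from Sui's Lemma 3.

**Theorem 2 (One Abstraction).** *For arbitrarily large $k$, there is a map with $k$ key points and two queries with the following property. For every abstraction, an interval search expands $\Omega(k^{3/2})$ states on one of the queries, provided that its heuristic satisfies $h(v)<d(v,t)$ for all $v\ne t$.*

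*Proof.* Use one gadget with the west-to-east and north-to-south queries. Every horizontal lane cell lies on a shortest path for the first query and therefore satisfies (1). The same holds for vertical lane cells and the second query. By Lemmas 2 and 3, the two searches together expand at least

$$\tfrac12\sum_I(\alpha_I+\beta_I)\ge w^{3/2}/24$$

states. Since $k=\Theta(w)$, the theorem follows. ∎

The next theorem treats the Manhattan heuristic, including the case of one abstraction.

**Theorem 3 (Portfolio Lower Bound).** *There is a constant $c>0$ such that, for all sufficiently large $k$ and all $1\le P\le ck/\log k$, some map with at most $k$ key points has the following property. For every portfolio of at most $P$ abstractions, there is a query on which every Manhattan-guided interval search, using any member of the portfolio, expands*

$$\Omega\big(k^{3/2}/\sqrt{\log(2P)}\big)$$

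*states.*

*Proof.* Let $Q=P+1$ and $n=\lceil16\ln Q\rceil$. By Hoeffding's inequality, two independent uniform vectors in $\{-1,1\}^n$ differ in fewer than $n/4$ positions with probability at most $e^{-n/8}\le Q^{-2}$. A union bound gives vectors $b_1,\ldots,b_Q$ that pairwise differ in at least $n/4$ positions.

Build the map of Section 3.2 from these vectors. It has at most $Cn(Q+w)$ key points for an absolute constant $C$. Choose $c$ so that $CnQ\le k/2$ for all large $k$, and let $w$ be the largest power of four with $Cnw\le k/2$. For large $k$, we have $w\ge4$ and $w=\Theta(k/n)$.

For each query $(s_a,t)$, choose a portfolio member and an interval search that minimize the number of expansions. Since $Q>P$, two queries use the same abstraction. By Lemma 4, their sources activate lanes of different orientations in at least $n/4$ gadgets, and all cells on these lanes satisfy (1) for the respective queries.

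For each such gadget, Lemmas 2 and 3 show that the two searches together expand at least $w^{3/2}/24$ states on interfaces meeting its field. No interface meets two fields, so these counts add. One of the two searches therefore expands at least

$$\frac{n\,w^{3/2}}{192}=\Omega\!\left(\frac{k^{3/2}}{\sqrt n}\right)$$

states, and $n=\Theta(\log(2P))$. ∎

**Theorem 4 (Portfolio Upper Bound).** *For every map with $k$ key points and every $P\ge1$, there is a portfolio of at most $P$ convex abstractions, each with $O(k)$ interfaces, with the following property. For every source $s$, there is a member on which Mixed-Interval A\* solves every query $(s,t)$ optimally with*

$$O\big(k+k^{3/2}/\sqrt{\log(2P)}\big)$$

*expansions.*

*Proof.* If $P\ge8$, let $n=\min\{k,\lfloor\log_8P\rfloor\}$ and store the abstractions of all plans. Given $s$, use the plan from Lemma 8. If $P<8$, let $n=1$ and store one plan. It has a single slab, so Lemma 7 again gives $O(k)$ valley–slab pairs.

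By Lemma 6, the search is optimal, and it suffices to count local minima of $d$ along interfaces. There are $O(k)$ interface endpoints, including those created at $s$ and $t$. Every other local minimum is the intersection of a valley with a perpendicular cut. Each cut lies in a slab, and each valley–slab pair accounts for at most $\sqrt z+2$ such intersections. The total is

$$O\big(k(\sqrt z+2)\big)=O\big(k+k^{3/2}/\sqrt n\big),$$

which gives the stated bound. ∎

For $P\le ck/\log k$, the second term dominates, so Theorems 3 and 4 match up to a constant factor.

## 7 Conclusion and Future Work

We determined the worst-case number of expansions for Manhattan-guided interval search on 4-connected grids. It is $\Theta(k^2)$ for KIA*, $\Theta(k^{3/2})$ for the best single abstraction, and $\Theta\big(k^{3/2}/\sqrt{\log(2P)}\big)$ for the best portfolio of $P\le ck/\log k$ abstractions. Taking $n=k$ in the proof of Theorem 4 shows that each individual source has an abstraction with $O(k)$ expansions. The superlinear cost therefore comes from sharing an abstraction between sources.

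These are worst-case results. On standard benchmarks, Sui reports little more than one retained state per visited interval, and we have not implemented Mixed-Interval A*. Future work includes bounding the time spent on successor generation and portfolio selection, treating larger portfolios or portfolios with stronger heuristics, and proving corresponding bounds for 8-connected and any-angle search.
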